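# Limiting Fidelities and an Emergent Logical Gate in the Surface Code with Random Coherent Errors near θ = π/4, up to Stretched-Exponential Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Near the rotation angle $\theta=\pi/4$, optimal Pauli decoding of the square-lattice surface code is predicted to be governed by an unstable metallic fixed point. Yan, Bao and Vijay left the fidelity at this fixed point open. We determine it rigorously, without replicas, on the torus and on a cylinder with weight-two boundary checks. The errors are independent $Z$ rotations, known to the decoder, with mean angle $\pi/4$ and small variance $g$, either Gaussian or two-valued. The results hold at any fixed rational aspect ratio, for even sizes $g^{-2}\le L\le\exp(g^{-c})$, up to errors $g^c$. On the torus, syndrome measurement turns the error into a logical controlled-$Z$ gate, and the optimal Pauli fidelity is $1/4$, that of a random guess. On the cylinder the optimal Pauli fidelity is $1$. Neither value depends on the aspect ratio. The proof rests on an approximate conservation law for the Born-weighted Majorana network. We do not address the limit $L\to\infty$ at fixed $g$.

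## I. Introduction

Decoding a surface code under stochastic Pauli noise is a problem in classical statistical mechanics [1]. Coherent errors differ because error strings with the same syndrome interfere. For rotations about the $Z$ axis, the resulting problem is one of free Majorana fermions [2], and on the square lattice it is a network model in symmetry class D [3].

Yan, Bao and Vijay [4] derived a replica non-linear sigma model for this problem. They argued, as did Yang, Ludwig and Jian [5], that the Born weight of the syndromes destabilizes the metal. Optimal Pauli decoding may then succeed for every $\theta<\pi/4$, but only beyond an exponentially large crossover length. Dai et al. [6] studied this length numerically on planar patches. On the rigorous side, Tamiya and Koashi [7] proved a positive threshold at small angles. We know of no rigorous treatment of the diffusive regime near $\pi/4$.

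Reference [4] also raised a puzzle. Its replica continuation suggests that at the metallic fixed point the fidelity is $1$ for short systems and $1/2$ for long ones, so that increasing the code distance would hurt. The authors questioned this conclusion and left the aspect-ratio dependence open. Here we find the fixed-point fidelity for the Gaussian error model from which their sigma model was derived.

### A. Overview

Let $\mathcal F_{\rm ML}$ and $\mathcal F_{\rm opt}$ be the fidelities of maximum-likelihood and posterior-sampling Pauli decoding, averaged over the angles. On the torus, let $\mathcal F_{\rm CZ}$ be the average entanglement fidelity of the best Pauli recovery followed by a fixed logical controlled-$Z$ gate. Section II gives the definitions.

**Theorem 1.** There is an absolute constant $c>0$ with the following property. Fix a rational $\kappa>0$ and let $g$ be sufficiently small, depending on $\kappa$. Let $L$ and $T=\kappa L$ be even, with
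$$g^{-2}\le L\le \exp(g^{-c}).$$
Rotate each qubit by $e^{i(\pi/4+\delta_e)Z}$, where the $\delta_e$ are independent, known to the decoder, and either all distributed as $\mathcal N(0,g)$ or all uniform on $\{\pm\sqrt g\}$.

1. On the $L\times T$ torus, in the standard or the rotated orientation,
$$\mathcal F_{\rm CZ}\ge 1-g^c,\qquad \tfrac14\le\mathcal F_{\rm opt}\le\mathcal F_{\rm ML}\le\tfrac14+g^c .$$
2. On the rotated $L\times T$ cylinder with weight-two boundary checks,
$$\mathcal F_{\rm ML}\ge\mathcal F_{\rm opt}\ge 1-g^c .$$

The mean free path is of order $1/g$, so these sizes realize the limit $g\to0$, $L\gg1/g$ used in Ref. [4] to reach the metallic fixed point. The theorem has three consequences.

* The limiting fidelity does not decrease with $\kappa$ in either geometry. It takes opposite extreme values on the torus and on the cylinder.
* Any crossover of the toric code from the diffusive regime to a decodable phase occurs beyond $L=\exp(g^{-c})$.
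* The failure on the torus involves almost no loss of information. Independent single-qubit rotations and stabilizer measurements implement an entangling logical Clifford gate.

The mechanism is as follows. Both parts of the theorem say that the syndrome reveals the boundary conditions of the Majorana fermions. Suppose all link signs of the network have been read except $n$ of them, with $n$ somewhat smaller than $1/g$. Diffusion has then explored the whole sample, and the reflection amplitudes for two boundary conditions are uncorrelated and of size $n^{-1/2}$. The next sign therefore carries information of order $1/n$ about the boundary condition, and $\sum 1/n$ diverges.

The work lies in controlling interference over so many length scales when the disorder is Born distributed. We reveal the signs gradually, in the spirit of stochastic localization [8]. The scattering amplitudes become martingales, and we show that their quadratic variations are given by a classical random walk. Resolvent flows with stopping times are also the basis of recent work on random band matrices [9]. The closest result of that kind is due to Lai and Yang [10], who reach stretched-exponential scales in two dimensions for independent Gaussian entries. Our network has nearest-neighbour couplings and correlated disorder, and we must compare two nearly singular laws.

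The theorem does not cover planar patches, the weight-three rough boundaries simulated in Ref. [4], or a uniform angle in a fixed stabilizer sector. Nor does it cover the triangular lattice, where a $\kappa$-dependent limit is predicted [11].

### B. Organization

Section II defines the problem. Section III reduces it to distinguishing two boundary conditions. Section IV coarse-grains the network, and Sec. V introduces the flow and its conservation law. Section VI completes the proof. The estimates are proved in Appendices A–C.

## II. Setup

Place qubits on the vertices of $\mathbb Z^2$. The unit square with lower-left corner $(x,y)$ carries an $X$ check if $x+y$ is even and a $Z$ check otherwise. We use three geometries.

* The **rotated torus** has periods $(L,0)$ and $(0,T)$.
* The **standard torus** has periods $(L,L)$ and $(-T,T)$. This is the toric code with qubits on the edges of an $L\times T$ lattice.
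* The **cylinder** is $\mathbb Z_L\times\{1,\dots,T\}$, with additional $Z$ checks on the pairs $\{(x,y),(x+1,y)\}$ for odd $x$ and $y\in\{1,T\}$.

The tori encode two qubits. The cylinder encodes one, with $\bar X$ running around it.

### A. Coherent error model

The error is $\prod_e e^{i\theta_eZ_e}$ with $\theta_e=\pi/4+\delta_e$. Since
$$e^{i(\pi/4+\delta)Z}X\ \propto\ XZ\,e^{i(\pi/4-\delta)Z},\tag{1}$$
a known $X$ operator on the input has the effect $\delta\to-\delta$, up to known Pauli operators. The two-valued model is therefore the uniform angle $\pi/4-\sqrt g$ acting in a uniformly random, known Pauli frame.

### B. Pauli decoding

Start from the logical state with all $\bar X=+1$, apply the error, and measure the syndrome $s$. Let $\mathcal Q_s$ be its probability, and let $\mathcal Q_{\alpha|s}$ be the distribution of the $\bar X$ eigenvalues in the resulting state. As in Ref. [4],
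$$\mathcal F_{\rm ML}=\mathbb E\sum_s\mathcal Q_s\max_\alpha\mathcal Q_{\alpha|s},\qquad \mathcal F_{\rm opt}=\mathbb E\sum_s\mathcal Q_s\sum_\alpha\mathcal Q_{\alpha|s}^2 ,$$
where $\mathbb E$ averages over the angles.

On the torus, let $p(f|s)$ be the joint distribution of $\bar X_1\bar Z_2$ and $\bar Z_1\bar X_2$ in the same state. Their eigenstates are $\bar Z^f\,\overline{\rm CZ}\,|{++}\rangle$. The logical Kraus operators are diagonal in the $\bar Z$ basis, so the fidelity on $|{++}\rangle$ equals the entanglement fidelity for diagonal recoveries. Hence
$$\mathcal F_{\rm CZ}=\mathbb E\sum_s\mathcal Q_s\max_f p(f|s).$$

We may instead start from the product state with every qubit in $|+\rangle$, and measure all checks after the error. The $Z$ checks commute with the error and prepare the logical state in a known $X$ frame. By Eq. (1) and the symmetry of the law of $\delta_e$, the three fidelities are unchanged. From now on $s$ denotes all check outcomes in this protocol.

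## III. Statistical mechanics of decoding

### A. The Born-weighted network

We use the Majorana representation of Refs. [12, 2]. Call the qubits *nodes* and the grid edges *links*. On the cylinder, add one link, an *arc*, joining the two qubits of each boundary check. The top and bottom faces count as $X$ faces.

Orient even rows east, odd rows west, odd columns north and even columns south. Arcs continue the columns. Each corner of an $X$ face then has one incoming and one outgoing leg.

Put a Majorana operator on each of the four legs of a node and fix their parity. Two legs at a corner of an $X$ face represent $\pm X$, two at a corner of a $Z$ face represent $\pm Z$, and opposite legs represent $\pm Y$. The state $e^{i\theta_eZ}|+\rangle$ is Gaussian and has $\langle Z\rangle=0$. It therefore correlates only incoming with outgoing legs, through an orthogonal $2\times2$ matrix. The straight entries are $\pm\cos2\delta_e$ and the turning entries are $\pm\sin2\delta_e$.

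The link operators $i\,c_{{\rm tail}(a)}c_{{\rm head}(a)}$ commute. Expanding their projectors and applying Wick's theorem, their outcomes $\eta_a=\pm1$ have law
$$Q_O(\eta)=2^{-\dim O}\det(1-\eta O),\qquad O_{ab}=-\langle i\,c_{{\rm tail}(b)}c_{{\rm head}(a)}\rangle .\tag{2}$$
Here $\eta$ is read as a diagonal matrix, and $O$ is orthogonal.

For a diagonal matrix $\mathsf z$ with entries $z_a\in[-1,1]$, set $\Gamma=1-\mathsf z^2$ and $G=(1-O\mathsf z)^{-1}O$ whenever the inverse exists. The relations $G=(1+G\mathsf z)O=O(1+\mathsf zG)$ give the Ward identities
$$G\Gamma G^{\top}=1+G\mathsf z+\mathsf zG^{\top},\qquad G^{\top}\Gamma G=1+\mathsf zG+G^{\top}\mathsf z .\tag{3}$$
In particular $\mathbb O=\Gamma^{1/2}G\Gamma^{1/2}-\mathsf z$ is orthogonal. Changing one entry $z_e$ by $d$ multiplies $\det(1-\mathsf zO)$ by $1-dG_{ee}$, and gives
$$G'_{ab}=G_{ab}+\zeta\,G_{ae}G_{eb},\qquad \zeta=\frac{d}{1-dG_{ee}} .\tag{4}$$

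The determinant (2) is multilinear in $\eta$. If some signs are revealed, the others therefore have law $Q_{O'}$. Here $O'$ is the restriction of $G$ to the unrevealed links, with $z_a=\eta_a$ on revealed links and $z_a=0$ elsewhere. It is orthogonal by Eq. (3).

### B. Fidelity and boundary conditions

The product of link operators around a simple cycle is, up to a fixed sign, a Pauli string. Its $X$ part consists of the nodes where the cycle separates the two adjacent $X$ faces. Its $Z$ part consists of those where it separates the two $Z$ faces.

A face therefore gives its check, and the top face of the cylinder gives $\bar X$. A noncontractible cycle on the torus gives the product of the logical $X$ and $Z$ strings running along it. Two generating cycles thus give $\bar X_1\bar Z_2$ and $\bar Z_1\bar X_2$.

A *twist* $\tau$ equals $-1$ on the links crossed by a seam and $+1$ elsewhere. On the cylinder the seam runs from top to bottom. On the torus it lies in one of the three nonzero $\mathbb Z_2$ homology classes. Multiplying $\eta$ by $\tau$ preserves $s$ and shifts the logical outcomes $f$ just described.

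The law $Q_O$ is invariant under flipping the four links at a node, so it is constant at fixed $(s,f)$. Hence
$$\omega_\tau:=\mathbb E\sum_\eta\min\{Q_O(\eta),Q_{\tau O}(\eta)\}=\mathbb E\sum_{s,f}\min\{p(s,f),p(s,f+\tau)\}.$$

**Theorem 2.** There is an absolute $\epsilon>0$ such that the following holds. Put $\lambda=1/g$ and $K=\lambda^\epsilon$. For the models and geometries of Theorem 1, with $\lambda$ sufficiently large and $\lambda^2\le L\le e^{\sqrt K}$, every twist satisfies $\omega_\tau=O(K^{-1/8})$.

*Proof of Theorem 1 from Theorem 2.* Let $\omega=\max_\tau\omega_\tau$. On the cylinder, $1-\mathcal F_{\rm opt}\le2(1-\mathcal F_{\rm ML})=\omega$.

On the torus, each $f$ other than the most likely one has $p(s,f)=\min\{p(s,f),p(s,f+\tau)\}$ for some twist. Thus $1-\mathcal F_{\rm CZ}\le3\omega$. Each state $\bar Z^f\overline{\rm CZ}|{++}\rangle$ has a uniform $\bar X$ distribution. Bounding the trace distance to the nearest such state gives
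$$\mathcal Q_{\alpha|s}\le\tfrac14+\big(1-\max_fp(f|s)\big)^{1/2}.$$
Therefore $\mathcal F_{\rm ML}\le\frac14+\sqrt{3\omega}$. The inequalities $\frac14\le\mathcal F_{\rm opt}\le\mathcal F_{\rm ML}$ hold for any distribution on four classes. Take $c=\epsilon/20$. ∎

## IV. The coarse-grained network

We write $A\prec B$ if $|A|\le K^CB$ for large $\lambda$, where $C$ is an absolute constant independent of $\epsilon$. We write $A\lesssim B$ when the factor is a constant, which may depend on $\kappa$ and $\epsilon$. Only finitely many exponents $C$ occur. We choose $\epsilon$ last, so that each $K^C$ is below $\lambda^{1/100}$.

An event is *negligible* if its measure is $e^{-\Omega(K)}$. The sample has $e^{O(\sqrt K)}$ links, so union bounds over polynomially many choices of links preserve negligibility. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\circ$ is the entrywise product, and inequalities between matrices are entrywise.

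### A. Boxes

Let $\ell=\lambda K^{-5}$. Cut the sample along horizontal and vertical lines into boxes with even side lengths in $[\ell,2\ell]$, without cutting arcs. On the standard torus, take the cuts periodic with period $\gcd(L,T)$, which is of order $L$. Run the seam along the cuts.

The cut links and the arcs are called *terminals*. A *group* is the set of terminals entering, or the set leaving, a box through one side. The twist is constant on each group.

Let $\pi a$ be the terminal reached from $a$ by going straight through a box. Every cycle of $\pi$ has length at least $\lambda$.

Reveal all signs inside the boxes. They have the same law with and without the twist. Let $O^{\rm box}$ be the resulting matrix on the terminals, and let $D^{\rm box}$ be this matrix with the straight entries $(a,\pi a)$ removed.

**Lemma 3.** Outside a negligible event for the angles and interior signs, the following hold.

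1. The straight entries satisfy $\frac12\le|O^{\rm box}_{a,\pi a}|\le\beta:=1-K^{-6}$, and $|D^{\rm box}_{ab}|\le2\sqrt{K/\lambda}$.
2. Take an incoming group and a perpendicular outgoing group of a box. Join $a$ to $b$ if $(O^{\rm box}_{ab})^2\ge10^{-3}/\lambda$. Then every terminal is joined to at least $3/4$ of the other group.
3. For $0\le k,l\le\lambda^{0.9}$, the matrix $\big(D^{\rm box}_{ij}D^{\rm box}_{\pi^kj,\pi^{-l}i}\big)_{ij}$ has norm $\prec\lambda^{-1/4}$.

The proof is in Appendix A. We fix such angles and interior signs from now on.

### B. Probes and classical diffusion

Choose one horizontal cycle $\Lambda$ of $\pi$. A *probe set* is a set $F\subset\Lambda$ whose points are at least $K^7$ steps apart, with
$$\lambda K^{-13}\le n:=|F|\le\lambda K^{-12}.$$
Such sets exist for every integer $n$ in this range. Let $V_0$ be the set of terminals off $\Lambda$, and put $V=V_0\cup F$.

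Reveal the signs on $\Lambda\setminus F$. The untwisted and twisted networks become orthogonal matrices $O^+$ and $O^-$ on $V$. For $\sigma=\pm$ write $O^\sigma=M^\sigma+D^\sigma$, where $M^\sigma$ contains the straight entries on $V_0$. Redefine $\pi$ to be the identity on $F$.

**Lemma 4.** For every probe set and all signs on $\Lambda\setminus F$, the following hold.

1. We have $|D^\sigma_{ab}|\le2\sqrt{K/\lambda}$. For $0\le k,l\le\lambda^{0.9}$, the matrix $\big(D^\sigma_{ij}D^{\sigma'}_{\pi^kj,\pi^{-l}i}\big)_{ij}$ has norm $\prec\lambda^{-1/4}$.
2. Let $P=O^\sigma\circ O^{\sigma'}$ and $E=D^\sigma\circ D^{\sigma'}$. The restriction $(1-P)_{V_0}$ is invertible. The numbers
$$\Psi^{\sigma\sigma'}_{ij}(0)=\sum_{a,b\in V_0}E_{ib}\,\big[(1-P)_{V_0}^{-1}\big]_{ba}\,E_{aj}$$
satisfy $\Psi^{\sigma\sigma}_{ij}(0)\le2/n$ and $\Psi^{+-}_{ij}(0)=o(1/n)$. For $x\in F$, $\Psi^{\sigma\sigma}_{xx}(0)=(1+o(1))/n$.

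The proof is in Appendix B. Part 2 says that a classical particle forgets its starting point and its winding parity before it reaches a probe.

## V. Revealing the disorder

### A. The flow

Let $\mathbb P^\pm$ be the laws with and without the twist. We observe the signs on $V_0$ through noise. As $z$ decreases from $1$, each observed sign $\eta^{(z)}_a$ flips independently at rate $1/(2z)$, so its correlation with $\eta_a$ is $z$.

Put $z_a=z\eta_a^{(z)}$ on $V_0$ and $z_a=0$ on $F$. By multilinearity, $\eta^{(z)}$ has law proportional to $\det(1-\mathsf zO^\sigma)$ under $\mathbb P^\sigma$.

Now run this process with $z$ increasing. Write $\gamma=1-z^2$ and $t=\log(1/\gamma)$. Start at a value $z_0>0$ so small that all quantities in Lemma 4 are within $\lambda^{-2}$ of their values at $z=0$. Stop at $\gamma=1/|V|$.

By time reversal, the process is Markov. Under $\mathbb P^\sigma$, the sign at $e$ flips at rate
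$$\frac{\rho^\sigma_e\,dz}{2z}=\frac{\rho^\sigma_e\,\gamma\,dt}{4z^2},\qquad \rho_e^\sigma=1+2z_eG^\sigma_{ee}.$$
A flip has $\zeta^\sigma=-2z_e/\rho^\sigma_e$ in Eq. (4). Let $N^\sigma_e$ have continuous increments $z_e\,dz/z$ and a jump $\zeta^\sigma$ at each flip of $e$. The drift cancels the mean jump, so $N_e^\sigma$ is a $\mathbb P^\sigma$-martingale.

We strip the straight propagation from the ends of $G$ by defining
$$U=(1-M\mathsf z)G-M,\qquad W=G(1-\mathsf zM)-M,\qquad R=U(1-\mathsf zM)=(1-M\mathsf z)W .$$
Equivalently, $U=D(1-\mathsf zO)^{-1}$ and $W=(1-O\mathsf z)^{-1}D$. At $z=0$ all three equal $D$, and $R_{xx}=G_{xx}$ for $x\in F$. The update (4) gives
$$dU_{ib}=\sum_eU_{ie}G_{eb}\,dN_e,\quad dW_{aj}=\sum_eG_{ae}W_{ej}\,dN_e,\quad dR_{ij}=\sum_eU_{ie}W_{ej}\,dN_e .\tag{5}$$

We measure events with the common part of the two laws,
$$\mathfrak m=\mathbb P^+\wedge\mathbb P^- .$$
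Its total mass is the overlap we want to bound, because the noise is generated in the same way under both laws. An event that is negligible under either law is $\mathfrak m$-negligible. We can therefore estimate each stochastic integral under the law for which it is a martingale.

### B. An exact identity

Fix $\sigma,\sigma'$ and $i,j\in V$. Plain symbols refer to $\sigma$ and tildes to $\sigma'$. Abbreviate $U_b=U_{ib}$ and $W_a=W_{aj}$. On $V_0$ define
$$y=U\circ\tilde U,\quad w=W\circ\tilde W,\quad \mathsf T=G\circ\tilde G,\quad \rho_a=1+z_a(G_{aa}+\tilde G_{aa}),$$
$$\mathcal L=\rho-\mathsf T\Gamma,\qquad \mathcal G=\mathcal L^{-1},\qquad \psi=\mathcal Gw,\qquad\psi^*=y\mathcal G,\qquad \Psi=y\Gamma\psi .$$
Along the flow, $\Gamma=\gamma$ on $V_0$. A direct computation gives
$$\gamma\mathcal L=(1-\mathbb O\circ\tilde{\mathbb O})_{V_0}.\tag{6}$$
Thus $\Psi$ continues the quantity in Lemma 4. It is the classical prediction for the covariation that $R_{ij}$ and $\tilde R_{ij}$ have yet to accumulate.

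Extend $\psi$ by zero on $F$, read it as a diagonal matrix, and set
$$H=\tilde G\Gamma\psi G^\top-\tilde G\mathsf z\psi-\psi\mathsf zG^\top .$$

**Lemma 5.** Change one entry $z_e$ by $d$, denote the new values by primes, and keep $\psi$ fixed. The residual $r=w'-\mathcal L'\psi$ satisfies $r_e=0$ and, for $a\ne e$,
$$r_a=\zeta G_{ae}(H_{ae}+\tilde W_aW_e)+\tilde\zeta\tilde G_{ae}(H_{ea}+W_a\tilde W_e).\tag{7}$$
Moreover,
$$y'\Gamma'\psi-y\Gamma\psi=\zeta\,\varphi_e+\tilde\zeta\,\tilde\varphi_e-\zeta\tilde\zeta\,y_ew_e,\qquad \varphi_e=U_e\Big(\gamma\sum_bG_{eb}\tilde U_b\psi_b-z_e\tilde U_e\psi_e\Big),\tag{8}$$
where $\tilde\varphi_e$ is obtained by exchanging plain and tilded symbols.

*Proof.* Let $p=G_{ee}$ and $\Delta\gamma=-2z_ed-d^2$. Since $1+\zeta p=(1-dp)^{-1}$, clearing denominators gives
$$z_e(\zeta+\tilde\zeta)+\zeta\tilde\zeta\rho_e+(1+\zeta p)(1+\tilde\zeta\tilde p)\Delta\gamma=0.\tag{9}$$
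Expand $r_a$ using the rank-one updates and the relation $w+\mathsf T\Gamma\psi=\rho\psi$. For $a\neq e$ the result is the right side of (7), plus $\mathsf T_{ae}\psi_e$ times the left side of (9).

For $a=e$, the explicit factor $z_e$ in $\rho_e$ adds $-(\zeta p+\tilde\zeta\tilde p)\psi_e$. This cancels the right side of (7), because $H_{ee}+w_e=\psi_e$.

Expanding the left side of (8) in the same way gives its right side plus $y_e\psi_e$ times the left side of (9). ∎

The new solution is $\psi+\mathcal L'^{-1}r$. At a flip, $\Gamma$ is unchanged and $y'\mathcal L'^{-1}=\psi^*+r^*\mathcal L'^{-1}$, where $r^*=y'-\psi^*\mathcal L'$. The vector $r^*$ is given by the transposed version of (7), with $U$ in place of $W$ and a matrix $H^*$ built from $\psi^*$.

Apply Lemma 5 exactly to the flips and to first order to the continuous motion. Writing $[R,\tilde R]$ for the sum of the products of the jumps of $R_{ij}$ and $\tilde R_{ij}$, we obtain
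$$d\big(\Psi+[R,\tilde R]\big)=\sum_e\xi_e\,dN_e+\sum_e\tilde\xi_e\,d\tilde N_e+\sum_{\text{flips at }e}J_e,\tag{10}$$
$$\xi_e=\varphi_e+\gamma\sum_{a\ne e}\psi^*_aG_{ae}(H_{ae}+\tilde W_aW_e),\qquad J_e=\gamma\,r^*\mathcal L'^{-1}r .$$
All interference corrections are on the right side of Eq. (10).

### C. Stability

Define the loop matrices $S^{k,l}_{ij}=R^\sigma_{ij}R^{\sigma'}_{\pi^kj,\pi^{-l}i}$.

**Proposition 6.** Outside an $\mathfrak m$-negligible event, the matrices $\mathcal L$ remain invertible throughout the flow, and for all indices and signs,

* (a) $|R^\sigma_{ij}|\le K^8\lambda^{-1/2}$;
* (b) $\Psi^{\sigma\sigma}_{ij}+[R^\sigma_{ij},R^\sigma_{ij}]\le K^{14}/\lambda$;
* (c) $\|\Gamma^{1/2}S^{k,l}\Gamma^{1/2}\|\le\lambda^{-1/5}e^{(k+l)/\sqrt\lambda}$ for all $k,l\ge0$.

At the final time,
$$[R^\sigma_{ij},R^{\sigma'}_{ij}]-\Psi^{\sigma\sigma'}_{ij}(0)\prec\lambda^{-6/5}.\tag{11}$$

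The proof is in Appendix C.

## VI. Decoding fidelity

We now prove Theorem 2. For $x\in F$, let $\chi_x=G^+_{xx}-G^-_{xx}=R^+_{xx}-R^-_{xx}$.

**Lemma 7.** Outside an $\mathfrak m$-negligible event, $\sum_{x\in F}\chi_x^2\ge1$ at the final time.

*Proof.* The product rule gives
$$d\|\chi\|^2=2\sum_{\sigma=\pm}\sigma\sum_e\Big(\sum_{x\in F}\chi_xU^\sigma_{xe}W^\sigma_{ex}\Big)dN^\sigma_e+\sum_{x\in F}d[\chi_x,\chi_x].$$
By Eq. (11) and Lemma 4, each final value $[\chi_x,\chi_x]$ equals $(2+o(1))/n$. The last term therefore integrates to $2+o(1)$.

Stop the flow if (a)–(c) fail. Before then $\|\chi\|\prec1$. By Eq. (C2), each integrand in parentheses is $\prec\lambda^{-1/2}$. By Eq. (C3), $\gamma$ times the sum of their squares is $\prec\lambda^{-2/5}$. The martingale bound (C1) makes both stochastic integrals $\prec\lambda^{-1/5}$. ∎

*Proof of Theorem 2.* Let $n_1=\lfloor\lambda K^{-12}\rfloor$ and $n_0=\lceil\lambda K^{-13}\rceil$. Fix a probe set $F_{n_1}$ of size $n_1$. Obtain $F_{n-1}$ from $F_n$ by deleting a uniformly random point, independently of the signs.

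Let $\mathcal D_n$ consist of the deletions so far, the exact signs on $\Lambda\setminus F_n$, and the final noisy signs on $V_0$. The event $\mathcal A_n$ that $\sum_{x\in F_n}\chi_x^2\ge1$ depends only on $\mathcal D_n$. Apply Lemma 7 for each $n$ separately, conditionally on $F_n$. The complement of $\bigcap_n\mathcal A_n$ is then $\mathfrak m$-negligible.

Given $\mathcal D_n$, the sign at $x\in F_n$ has law $(1-\eta_xG^\pm_{xx})/2$ under $\mathbb P^\pm$. These two laws have total variation distance $|\chi_x|/2$. Their Bhattacharyya coefficient is consequently at most $1-\chi_x^2/8$. On $\mathcal A_n$, its average over $x$ is at most $1-1/(8n)$.

Use $\min(p,q)\le\sqrt{pq}$ for the laws of $\mathcal D_{n_0}$, and sum out the deleted probes in reverse order. This gives
$$\mathfrak m\Big(\bigcap_n\mathcal A_n\Big)\le\prod_{n=n_0+1}^{n_1}\Big(1-\frac1{8n}\Big)=O(K^{-1/8}).$$
Averaging over the angles and interior signs proves Theorem 2, and hence Theorem 1. ∎

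## VII. Discussion

In the range of sizes covered here, the syndrome selects one set of fermionic boundary conditions with probability close to one. On our cylinder this is exactly the information a Pauli decoder needs. On the torus it fixes observables complementary to those the decoder needs, and produces a logical controlled-$Z$ gate. A single property of the network thus accounts for both extreme fidelities.

### Outlook

We have not optimized $c$, and the predicted crossover length $\exp(C/g^2)$ [4, 6] lies beyond our range. Deciding what happens at that scale requires the sign of the interference correction in Eq. (10), whereas we bound only its size. The conjectured thermodynamic threshold $\pi/4$ at fixed aspect ratio remains open.

It would also be useful to continue the analysis down to a bounded number of probes. This should give access to the fidelity plateau observed on planar patches [6].

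## Appendix A: Proof of Lemma 3

Put $\delta_*=\sqrt{K/\lambda}$. Outside a negligible event, $|\sin2\delta_e|\le\delta_*$ at every node. Call a node *good* if $|\sin2\delta_e|\ge\lambda^{-1/2}/10$. This has probability at least $0.9$. By Hoeffding's inequality we may assume that, in each box, every line meets at least $3/4$ of the lines of each perpendicular direction at good nodes. Fix such angles.

We use hypercontractivity [13]. A polynomial $f$ of degree $p$ in independent uniform signs satisfies $\|f\|_q\le q^{p/2}\|f\|_2$ for $q\ge2$, and $\|f\|_2\le e^p\|f\|_1$. In this appendix, subscripts on norms denote moments.

**Expansion in corners.** The interior signs of different boxes are independent. In one box their density relative to the uniform law is $\Delta=\det(1-\eta O_{\rm int})$. By Cramer's rule, $O^{\rm box}_{ab}=\Delta_{ab}/\Delta$. Both $\Delta$ and $\Delta_{ab}$ are sums over sets of interior links. Each term is the product of their signs and a minor of $O$, which factorizes over the nodes.

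A node contributes $\pm1$ if none or all of its legs are used. It contributes $\pm\cos2\delta_e$ for one straight passage and $\pm\sin2\delta_e$ for one turn. We call the last case a *corner*. All other cases contribute zero.

Call the part of a line inside a box a *segment*. View the nodes as edges of the complete bipartite graph on the horizontal and vertical segments. The occupation of a segment changes exactly at corners, so a term is determined by its corner set. For $\Delta$, this edge set has all degrees even. For $\Delta_{ab}$ with $b\ne\pi a$, it has odd degree exactly at the segments of $a$ and $b$.

Attach an auxiliary uniform sign to the entrance of each segment. Let $\varepsilon_e$ be the product of all signs upstream of $e$ on its two segments. Under the uniform law, the $\varepsilon_e$ are independent and uniform. The sign product in each term equals $\prod_{\rm corners}\varepsilon_e$, up to overall row and column signs, which play no role below. The parts $\Delta^{(p)}$ and $\Delta^{(p)}_{ab}$ with $p$ corners are therefore homogeneous multilinear polynomials of degree $p$.

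There are at most $(2\ell)^j/j$ cycles of length $j$. The number of even edge sets of size $p$ is thus at most the coefficient of $x^p$ in $\exp\sum_j(2\ell x)^j/j$, which is $(2\ell)^p$. With two prescribed odd vertices, removing a path between them gives the bound $p(2\ell)^{p-1}$. Setting $\vartheta=\delta_*\sqrt{2\ell K}=\sqrt2K^{-3/2}$, we find
$$\|\Delta^{(p)}\|_K\le\vartheta^p,\qquad\|\Delta^{(p)}_{ab}\|_K\le\sqrt{pK}\,\delta_*\vartheta^{p-1}.\tag{A1}$$
In particular $\|\Delta\|_2\le2$. By Cauchy–Schwarz, an event in one or two boxes that is negligible under the uniform law is negligible under the Born law.

**Parts 1 and 2.** By (A1) and Markov's inequality, outside a negligible event we have $\Delta=1+o(1)$ and $\sum_{p\ge2}\Delta^{(p)}_{ab}=O(K^{-1/2}\lambda^{-1/2})$. For segments crossing at $e$, $|\Delta^{(1)}_{ab}|=(1-o(1))|\sin2\delta_e|$. For parallel segments this term vanishes. This proves part 2 and the bound on $D^{\rm box}$.

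Each row of $O^{\rm box}$ has norm one. Hence $K^{-5}\lesssim1-(O^{\rm box}_{a,\pi a})^2\lesssim K^{-4}$, which completes part 1.

**Part 3.** It suffices to let $i$ range over one incoming group and $j$ over one outgoing group of a box. By (A1), degrees above $2/\epsilon$ contribute $O(\lambda^{-2})$ to each entry, outside a negligible event. They can be dropped.

For the remaining degrees $p,p'$, put $S_{ij}=\Delta^{(p)}_{ij}\Delta^{(p')}_{\pi^kj,\pi^{-l}i}$, with straight entries set to zero. Expand $\operatorname{tr}(SS^\top)^2$ over quadruples $(i_1,i_2,j_1,j_2)$. Each index marks two segments. They are distinct, because $k+1$ and $l+1$ are less than every cycle length. All but $O(\ell^3)$ quadruples therefore mark eight distinct segments.

For such a quadruple, a product of eight corner sets has nonzero uniform expectation only if every node occurs an even number of times. Their union then has at most $2(p+p')$ edges. At most two of its components contain marked vertices, and every other component contains a cycle. The union thus has at most $2(p+p')-6$ unmarked vertices. These quadruples contribute $\lesssim\ell^{-2}(\delta_*^2\ell)^{2(p+p')}$ in total.

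By Hölder's inequality and hypercontractivity, each remaining quadruple contributes $\lesssim\ell^{-4}(\delta_*^2\ell)^{2(p+p')}$. Consequently
$$\mathbb E\operatorname{tr}(SS^\top)^2\lesssim\ell^{-1}(\delta_*^2\ell)^{2(p+p')}.$$
The trace is a nonnegative polynomial of degree at most $4(p+p')$, and $K\delta_*^2\ell\le1$. Its $K$th moment norm is therefore $\lesssim1/\ell$. Markov's inequality gives $\|S\|\lesssim\ell^{-1/4}$ outside a negligible event. ∎

## Appendix B: Proof of Lemma 4

The line $\Lambda$ visits each box at most once and is interrupted at $F$. Revealing $\Lambda\setminus F$ therefore leaves the existing entries on $V_0$ unchanged. Each new entry comes from a single path along $\Lambda$. In particular $|O^+_{ab}|=|O^-_{ab}|$.

**Part 1.** A new entry between points of $V_0$ is at most $(4K/\lambda)\beta^j$, where $j$ counts the straight steps along $\Lambda$. These entries have absolute row and column sums $\prec1$. Their entrywise product with a matrix whose entries are $\prec\lambda^{-1/2}$ has norm $\prec\lambda^{-1/2}$.

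Entries between two probes are at most $\beta^{K^7}\le e^{-K}$. The other entries in a probe row are at most $2\sqrt{K/\lambda}$. Probe rows have norm one and disjoint supports in $V_0$, so they also contribute $\prec\lambda^{-1/2}$. The same holds for probe columns. What remains is a submatrix of the matrix in Lemma 3(3), up to row and column signs.

**An energy inequality.** Let $h$ vanish on $F$. Since $|P|$ is doubly stochastic,
$$\mathcal E(h):=\langle h,(1-P)h\rangle=\tfrac12\sum_{a,b}|P_{ab}|\big(h_a-\operatorname{sgn}(P_{ab})h_b\big)^2 .$$
Within a box, $\operatorname{sgn}P_{ab}=\hat\tau_a$, where $\hat\tau=1$ if $\sigma=\sigma'$ and $\hat\tau=\tau$ otherwise. Intersect the groups with $V_0$, and let $h_{\mathsf g}$ be the mean of $h$ on a group $\mathsf g$.

By Lemma 3(2), any incoming and perpendicular outgoing terminal of a box are joined by $\gtrsim\ell^2$ paths of length three. Averaging the triangle inequality over these paths bounds the sum of $(h_a-\hat\tau_ah_b)^2$ over all such pairs by a constant times the sum over joined pairs. Including the straight entries, we obtain
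$$\mathcal E(h)\gtrsim\frac\ell\lambda\sum_{\mathsf g}\sum_{a\in\mathsf g}(h_a-h_{\mathsf g})^2+\frac{\ell^2}\lambda\sum_{\mathsf g\to\mathsf g'}(h_{\mathsf g}-\hat\tau_{\mathsf g}h_{\mathsf g'})^2.$$
The last sum runs over straight and perpendicular passages through boxes.

This graph of groups has bounded degree and is connected within each box. Adjacent boxes share groups. As for the square grid, its effective resistances are therefore $O(\log L)$ [14]. The same is true of the double cover defined by $\tau$, which is a connected torus or cylinder of twice the area. In the twisted case the group means lift to an odd function on that cover.

Define $\bar h$ to be the mean on one fixed group if $\sigma=\sigma'$, and put $\bar h=0$ otherwise. Let $f$ be a vector on $V_0$ with $\sum|f_a|\le1$ and $\max|f_a|\le4K/\lambda$. Cauchy–Schwarz and the resistance bound give
$$\Big|\langle f,h\rangle-\bar h\sum_af_a\Big|^2\le C_\kappa\Big(\frac K\ell+\frac{\lambda\log L}{\ell^2}\Big)\mathcal E(h)\le\mu\,\mathcal E(h),\qquad\mu=\frac{K^{11}}\lambda.\tag{B1}$$
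Also, $\mathcal E(h)=0$ forces $h=0$, because $V_0$ is connected and coupled to $F$. This proves invertibility.

**Part 2.** Let $h$ solve $(1-P)h=w$ on $V_0$, where $w_a=E_{aj}$. Then $\mathcal E(h)=\langle w,h\rangle$. If $\sigma\ne\sigma'$, Eq. (B1) gives $\mathcal E\le\mu$, and hence $|\Psi^{+-}_{ij}(0)|\le\mu\le1/(Kn)$.

Suppose $\sigma=\sigma'$. Let $m=\sum_{a\in V_0}E_{aj}$ and $m'=\sum_{b\in V_0}E_{ib}$, both at most one. Summing the equation for $h$ gives $\sum_{x\in F}(Ph)_x=m$. Each probe row of $P$ has mass $1-O(e^{-K})$ on $V_0$. Applying (B1) to these rows yields
$$\bar h=(1+o(1))\,m/n+O(\sqrt{\mu\mathcal E}).$$
Since $\mathcal E\le|\bar h|+\sqrt{\mu\mathcal E}$, we get $\mathcal E\lesssim1/n$. A last application of (B1) gives $\Psi^{\sigma\sigma}_{ij}(0)=(mm'+o(1))/n$. For $i=j\in F$, both $m$ and $m'$ are $1-o(1)$. ∎

## Appendix C: Proof of Proposition 6

We use the matrix Freedman inequality [15]. Consider a $d\times d$ matrix martingale starting at zero, with jumps of norm at most $r$. Suppose its predictable row and column quadratic variations have norm at most $v$. Then its norm ever exceeds $x$ with probability at most $2d\exp[-x^2/(2v+2rx/3)]$. Time discretization extends this to our finite-state process, whose rates are bounded for $z\ge z_0$.

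Stop the flow when (a), (b), (c) or invertibility first fails. By Lemma 4, they hold strictly at the start. All estimates of integrands below refer to times before this stopping time. We show that the three bounds improve strictly up to and including it.

Before stopping, the flip rates are $\lesssim\gamma/z^2$ per unit $t$ and $|\zeta|\lesssim z$. The total time is at most $K$. Freedman's inequality therefore gives, for predictable matrices $\Xi_e$ and outside a negligible event,
$$\|\Xi_e\|^2,\ \gamma\Big\|\sum_e\Xi_e\Xi_e^\top\Big\|,\ \gamma\Big\|\sum_e\Xi_e^\top\Xi_e\Big\|\le r^2\quad\Longrightarrow\quad\sup_t\Big\|\int\sum_e\Xi_e\,dN^\sigma_e\Big\|\prec r.\tag{C1}$$
The same conclusion holds for the sum of $z^2\Xi_e$ over flips minus its $\mathbb P^+$ compensator.

### 1. Consequences of the stopping conditions

Let $\Pi_{ab}=\delta_{b,\pi a}$ and $B=\sum_{j\ge0}\beta^j\Pi^j$ on $V_0$. The row and column sums of $B$ equal $K^6$. A closed straight path has at least $\lambda$ steps. Its weight is $e^{-\Omega(\lambda K^{-6})}$, which can be discarded even after summing over the sample.

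We have $G=(1-M\mathsf z)^{-1}M+G^\circ$, with
$$G^\circ=(1-M\mathsf z)^{-1}U=W(1-\mathsf zM)^{-1}=(1-M\mathsf z)^{-1}R(1-\mathsf zM)^{-1}.$$
By (a), the entries of $G^\circ$, $U$, $W$ and $R$ are $\prec\lambda^{-1/2}$. So are $G_{ee}$ and $\rho_e-1$, and $|G-G^\circ|\le B-1$.

The matrix $M$ commutes with $\Gamma$. Equation (3) therefore gives, for $A\in\{G,U,W,R\}$,
$$\|\Gamma^{1/2}A\Gamma^{1/2}\|\lesssim1,\qquad\sum_b\Gamma_{bb}A_{ab}^2\lesssim1,\qquad\sum_a\Gamma_{aa}A_{ab}^2\lesssim1.\tag{C2}$$
On $V_0$, these matrices have norm $\lesssim\gamma^{-1}$, and their rows and columns have norm $\lesssim\gamma^{-1/2}$.

Each term of the geometric series for $(1-M\mathsf z)^{-1}$ is a shift times a diagonal matrix of norm at most $\beta^j$. Since $1-\beta\gg\lambda^{-1/2}$, condition (c) implies
$$\Big\|\Gamma^{1/2}\big(A_{ij}\tilde A_{\pi^kj,\pi^{-l}i}\big)_{ij}\Gamma^{1/2}\Big\|\prec\lambda^{-1/5}e^{(k+l)/\sqrt\lambda}\tag{C3}$$
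whenever each of $A,\tilde A$ is one of $G^\circ,U,W,R$, with either sign.

Next we show that
$$|\mathcal G_{ba}|\prec B_{ba}+\gamma/\lambda,\qquad\psi_a,\ \psi_a^*\prec1/\lambda.\tag{C4}$$
First let $\sigma=\sigma'$. By (6), $\gamma\mathcal L$ is the identity minus a substochastic matrix. Its inverse is therefore a convergent sum over paths with nonnegative weights.

Use $(x+y)^2\le(1+K^{-7})x^2+2K^7y^2$ to split $\mathsf T=\mathsf T_1+\mathsf T_2$, with
$$0\le\mathsf T_1\le(1+3K^{-7})\sum_{j\ge1}z^{2j-2}\beta^{2j}\Pi^j,\qquad0\le\mathsf T_2\prec G^\circ\circ G^\circ .$$
The weights $\gamma z^{2j-2}$ form a probability distribution on $j\ge1$. A straight path of length $j$ contains at most $j$ factors of $\mathsf T_1$. Hence $\mathcal G_1=(\rho-\gamma\mathsf T_1)^{-1}\le2B$.

By Cauchy–Schwarz, $\mathsf T_2\prec B(U\circ U)$ and $\mathsf T_2\prec(W\circ W)B$. Condition (b) then shows that the entries of $\gamma\mathsf T_2\mathcal G\mathsf T_2$ and $\gamma\mathsf T_2\mathcal Gw$ are $\prec1/\lambda$. Equation (C4) follows from
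$$\mathcal G=\mathcal G_1+\gamma\mathcal G_1\mathsf T_2\mathcal G_1+\gamma^2\mathcal G_1\mathsf T_2\mathcal G\mathsf T_2\mathcal G_1,\qquad\psi=\mathcal G_1w+\gamma\mathcal G_1\mathsf T_2\mathcal Gw,$$
and the transposed formula for $\psi^*$.

If $\sigma\ne\sigma'$, then $\rho\ge\sqrt{\rho^+\rho^-}$. Cauchy–Schwarz in the path sums bounds each mixed quantity by the geometric mean of the two unmixed ones. This proves (C4) in general.

### 2. The linear terms in Eq. (10)

Let $h_e$ be the combined norm of row $e$ and column $e$ of $H$, restricted to $V_0\setminus\{e\}$. Define $h^*_e$ from $H^*$ in the same way.

The off-diagonal entries of $\tilde{\mathbb O}\psi\mathbb O^\top$ on $V_0$ are $\gamma H_{ae}$. Its diagonal is $P\psi$, where now $P=\mathbb O\circ\tilde{\mathbb O}$, and its Frobenius norm is $\|\psi\|$. Moreover,
$$\|\psi\|^2-\|P\psi\|^2\le2\langle\psi,(1-P)\psi\rangle=2\gamma\langle\psi,w\rangle\prec1/\lambda .$$
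Together with (C2) and (C4), this gives
$$\gamma^2\sum_eh_e^2\prec\lambda^{-1},\qquad h_e\prec\lambda^{-1}\gamma^{-1/2},\tag{C5}$$
and likewise for $h^*_e$.

The part of $\xi_e$ containing $H$ is $\prec\gamma^{1/2}\lambda^{-1}h_e$. Each other part is $U_e$ or $W_e$ times the $e$th entry of a vector. By (C2) and (C4), that vector has norm $\prec\lambda^{-1}\gamma^{-1/2}$ and entries $\prec\lambda^{-1}$.

Thus $\xi_e\prec\lambda^{-3/2}$ and $\gamma\sum_e\xi_e^2\prec\lambda^{-3}$. By (C1), both stochastic integrals in (10) are $\prec\lambda^{-3/2}$.

### 3. The quadratic term

Fix $e$. Write $\bar U=|U|+|\tilde U|$ and $\bar W=|W|+|\tilde W|$ for the vectors of Sec. V B. Define diagonal matrices $u,v$ by
$$u_a=|G_{ae}|+|\tilde G_{ae}|+\lambda^{-1/4}\delta_{ae},\qquad v_b=|G_{eb}|+|\tilde G_{eb}|+\lambda^{-1/4}\delta_{be},$$
and set $\mathcal N=v\mathcal Gu$.

A loop $e\to b\to a\to e$ cannot consist only of short straight pieces. Up to discarded terms, it follows that
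$$v_bB_{ba}u_a\prec\lambda^{-1/2}\big[(v_b+u_a)B_{ba}+\delta_{ae}\delta_{be}\big].$$
Combining this with (C4) and $\sum_a(u_a^2+v_a^2)\lesssim1/\gamma$ gives
$$\big\||\mathcal N|\big\|\prec\lambda^{-1/2},\qquad\big\||\mathcal N|\bar W\big\|+\big\|\bar U|\mathcal N|\big\|\prec\lambda^{-1}\gamma^{-1/2}.\tag{C6}$$

At a flip of $e$, Eq. (4) shows that $\mathcal L-\mathcal L'=uAv$ with $\|A\|\prec1$. Indeed, up to bounded diagonal factors, $A$ is a sum of $\gamma G$, $\gamma\tilde G$, $\gamma\tilde G_{\cdot e}\tilde G_{e\cdot}$ and diagonal matrices with entries $\prec1$. The extra term $\zeta G_{ee}+\tilde\zeta\tilde G_{ee}$ in $\rho'_e-\rho_e$ is covered by $u_ev_e\ge\lambda^{-1/2}$.

By (C6), $\mathcal L'$ is invertible and $\mathcal L'^{-1}=\mathcal G+\mathcal GuA'v\mathcal G$ with $\|A'\|\prec1$. Invertibility cannot fail between flips either, because of (C4).

Write $r=ux$ and $r^*=x^*v$. Equation (7) splits $x=x^H+x^W$, with $\|x^H\|\lesssim zh_e$ and $|x^W|\lesssim z\bar W_e\bar W$. Similarly $x^*=x^{*H}+x^{*U}$. Then
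$$J_e=\gamma\big(x^*\mathcal Nx+x^*\mathcal NA'\mathcal Nx\big)=J^0_e+J^1_e,\qquad J_e^0:=\gamma\,x^{*U}\mathcal Nx^W .$$
From (C6),
$$\frac{J^0_e}{z^2}\prec\frac{\bar U_e\bar W_e}\lambda,\qquad\frac{J^1_e}{z^2}\prec\frac{\gamma h_e^*h_e}{\lambda^{1/2}}+\frac{\gamma^{1/2}(h_e^*\bar W_e+\bar U_eh_e)}\lambda+\frac{\bar U_e\bar W_e}{\lambda^2}.$$
By (C2) and (C5), both are $\prec\lambda^{-2}$, and
$$\gamma\sum_e|J_e^0|/z^2\prec\lambda^{-1},\qquad\gamma\sum_e|J_e^1|/z^2\prec\lambda^{-3/2}.$$
So the sum of $J$ over flips differs from its compensator by $\prec\lambda^{-3/2}$. The compensator of $J^1$ is also $\prec\lambda^{-3/2}$.

For $J^0$ the absolute bound is too weak, and we use cancellation. The flip rate times any product of two $\zeta$'s is $\gamma$, up to a relative error $\prec\lambda^{-1/2}$. Up to an error $\prec\lambda^{-5/4}$, the compensator of $J^0$ per unit time is a sum of four terms of the form
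$$\gamma^2\sum_ef_e\sum_{a,b}G_{eb}U_b\,\mathcal G_{ba}\,W_aG_{ae},\qquad f_e=U_eW_e,\tag{C7}$$
with some factors tilded. The error includes restoring the terms with $a=e$ or $b=e$. They cost only a factor $\lambda^{-1/4}$ times the absolute bound, since $G_{ee}\prec\lambda^{-1/4}u_e$. Note that $\|f\|\prec(\lambda\gamma)^{-1/2}$.

Split $\mathcal G$ according to (C4). For the part bounded by $\gamma/\lambda$, the matrix $(U_b\mathcal G_{ba}W_a)$ has Frobenius norm $\prec1/\lambda$. Schur's bound for the entrywise product of positive semidefinite matrices gives
$$\|G\operatorname{diag}(f)\tilde G\|_{\rm F}^2=f^\top\big[(G^\top G)\circ(\tilde G\tilde G^\top)\big]f\lesssim\gamma^{-3}\|f\|^2 .$$
This part of (C7) is therefore $\prec\lambda^{-3/2}$.

The part bounded by $B$ has the form
$$\gamma^2\sum_{j\ge0}\beta^j\sum_{e,b}f_e\,G_{eb}\tilde G_{\pi^jb,e}\,f^{(j)}_b,\qquad\|f^{(j)}\|\prec(\lambda\gamma)^{-1/2}.$$
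Split each $G$ into its straight part and $G^\circ$. Two straight parts form a closed straight path and are discarded. One straight part and one $G^\circ$ give a matrix of norm $\prec\lambda^{-1/2}$, by its row and column sums. Two factors $G^\circ$ give norm $\prec\gamma^{-1}\lambda^{-1/5}e^{j/\sqrt\lambda}$, by (C3). This part of (C7) is thus $\prec\lambda^{-6/5}$.

Integrating over time, we conclude that up to and including the stopping time,
$$\Psi+[R,\tilde R]-\Psi(0)\prec\lambda^{-6/5}.\tag{C8}$$
Since $\Psi^{\sigma\sigma}(0)\le2K^{13}/\lambda$, this strictly improves (b).

### 4. The amplitudes

The jumps of $R=R^\sigma_{ij}$ are $\prec1/\lambda$. Put $\nu=\lambda^{1/2}K^{-13/2}$. Since $(1+x)e^{-x}\ge e^{-x^2}$ for $|x|\le\frac12$, the stochastic exponential of $\pm\nu R$ dominates
$$\exp\big(\pm\nu(R-R(z_0))-\nu^2[R,R]\big).$$
Apply the maximal inequality under $\mathbb P^\sigma$. Outside a negligible event,
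$$|R-R(z_0)|\le\nu[R,R]+K/\nu\lesssim K^{15/2}\lambda^{-1/2}.$$
This strictly improves (a).

### 5. The loop matrices

For $k+l\ge\lambda^{0.9}$, condition (c) follows from (a) and $|V|\le e^{O(\sqrt K)}$. Consider smaller $k,l$, and put $\hat R_{ij}=\tilde R_{\pi^kj,\pi^{-l}i}$. Equation (5) gives
$$dS^{k,l}=\sum_e\operatorname{diag}(U_{\cdot e})\,\hat R\,\operatorname{diag}(W_{e\cdot})\,dN_e+(\text{the analogous }d\tilde N\text{ term})+\sum_{\text{flips at }e}\zeta\tilde\zeta\,\mathbf a_e\mathbf b_e^\top ,$$
where $\mathbf a_e(i)=U_{ie}\tilde W_{e,\pi^{-l}i}$ and $\mathbf b_e(j)=W_{ej}\tilde U_{\pi^kj,e}$.

For each integer $m$, multiply on both sides by the fixed matrix $\Gamma^{1/2}$ evaluated at $t=m$, and consider times $t\le m$. These weights are no larger than the running weights. On $[m-1,m]$ they agree with them up to a constant.

By (C2), the weighted matrix $\hat R$ has norm $\lesssim1$. Also $\gamma\sum_eU_{ie}^2\lesssim1$ and $\gamma\sum_eW_{ej}^2\lesssim1$. Both stochastic integrals therefore satisfy the hypothesis of (C1) with $r\prec\lambda^{-1/2}$.

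The weighted vectors $\mathbf a_e,\mathbf b_e$ have norm $\prec\lambda^{-1/2}$. By (C3), the weighted matrices with columns $\gamma^{1/2}\mathbf a_e$ and $\gamma^{1/2}\mathbf b_e$ have norms $\prec\lambda^{-1/5}e^{l/\sqrt\lambda}$ and $\prec\lambda^{-1/5}e^{k/\sqrt\lambda}$. The compensator of the last sum is thus $\prec\lambda^{-2/5}e^{(k+l)/\sqrt\lambda}$. By (C1), its fluctuation obeys the same bound.

Adding the initial bound from Lemma 4 gives
$$\|\Gamma^{1/2}S^{k,l}\Gamma^{1/2}\|\prec\lambda^{-1/4}e^{(k+l)/\sqrt\lambda},$$
which strictly improves (c).

Outside an $\mathfrak m$-negligible event, the flow therefore reaches its final time without stopping. At that time (C4) gives $\Psi\prec\gamma|V|\lambda^{-2}=\lambda^{-2}$, so (C8) implies (11). ∎
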